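# Near-minimax estimation of discontinuous optimal transport maps: densities of class $C^s$, $s\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ have a density bounded away from zero on a known convex body in $\mathbb R^d$, $d\ge2$, and let $Q$ have a compactly supported density on $\mathbb R^d$. Assume that both densities are of class $C^s$, with $s\ge3$. The density of $Q$ may vanish, and its unknown support may be nonconvex or disconnected, so the optimal transport map from $P$ to $Q$ may be discontinuous. We show that the optimal transport map between two kernel density estimates, each built from $n$ samples, has squared $L^2(P)$ risk
$$n^{-s/(2s+(d-3)_+)}$$
up to logarithmic factors. We prove a matching lower bound when $P$ is uniform on a cube. In dimensions two and three this is the rate $n^{-1/2}$ of the semi-discrete problem. The proof rests on a linearization of the Monge–Ampère equation whose constants do not depend on any regularity of the map.

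## 1 Introduction

If $P$ has a density and $P,Q$ have finite second moments, there is a unique gradient of a convex function $T_0=\nabla\varphi_0$ that pushes $P$ forward to $Q$ [Bre91]. It minimizes $\int|x-T(x)|^2\,dP$ among all such maps. We study the estimation of $T_0$ from i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$.

Smoothness is the usual remedy for the curse of dimensionality in this problem. When $T_0$ is a $C^{s+1}$ diffeomorphism, the squared risk is of order $n^{-2(s+1)/(2s+d)}$, up to logarithms [HR21, MBNW24]. Deducing such regularity from $C^s$ densities requires Caffarelli's theory, in which $Q$ has convex support and a density bounded below. Without these conditions the map can jump. It already does so when $Q$ consists of two smooth bumps with disjoint supports.

Pooladian, Divol and Niles-Weed [PDN23] began the statistical study of discontinuous maps. They proved that the minimax rate is $n^{-1/2}$ when $Q$ has finitely many atoms, and asked what happens for other discontinuous maps.

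For general targets, rates can be derived from stability inequalities [DM23, CPP26]. The sharp ones bound the $L^2$ distance between maps by $W_1^{1/4}$ [Mér26] or, for log-concave sources, by $W_2^{1/3}$ [Ope26, LM26]. A $C^s$ density cannot be estimated in these distances faster than $n^{-(s+1)/(2s+d)}$ [NWB22]. For the squared risk, this route therefore gives at best the exponent $\frac23\cdot\frac{s+1}{2s+d}$, which never exceeds $1/3$.

### Main contributions

We determine the minimax exponent when smoothness is imposed on the densities and nothing is imposed on the map. Let $d\ge 2$.

1. Suppose that $P$ has a $C^s$ density bounded below on a known convex body, that $Q$ has a compactly supported density in $C^s(\mathbb R^d)$, and that $s\ge3$. Then a kernel plug-in estimator satisfies (Theorem 3.1)
$$\mathbb E\|\hat T-T_0\|_{L^2(P)}^2\lesssim(\log n)^{C}\begin{cases}n^{-1/2},&d\le3,\\ n^{-s/(2s+d-3)},&d\ge3.\end{cases}$$
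2. For $s\ge2$ and sufficiently large class constants, no estimator has a better exponent, even if $P$ is known to be uniform on a cube (Theorem 4.1).
3. We prove a linearization of the transport problem with remainder controlled in total variation (Proposition 3.5), and a variance bound for the linearized problem (Proposition 3.6). Neither uses bounds on the Hessian of the potential.

The shift from $d$ to $d-3$ has a geometric explanation. Consider a tube of length $1$ and width $h$ in the target space, on which the density has order $h^2$. Sampling noise moves a mass of order $(h^{d+1}/n)^{1/2}$ from one end of the tube to the other. There is room for $h^{1-d}$ such tubes, so the total loss is $(h^{3-d}/n)^{1/2}$. Balancing this against the bias $h^s$ gives the rate. Most of the paper is devoted to showing that no geometry is worse.

### Notation

The closed ball is $B(a;r)$, and $|H|$ is the volume of a set $H$. The norm $\|\cdot\|_{\rm TV}$ is the total mass of the variation of a measure. The $C^s$ norm controls derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constant of those of order $k$. "Smooth" means $C^\infty$, with no quantitative bound.

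Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,s$ and the parameters $r,R,M,p_{\min}$ of Section 3. We write $a\lessapprox b$ for $a\lesssim(\log n)^Cb$.

## 2 Background on optimal transport

### 2.1 The linearized equation

Call $(P,Q)$ a *smooth pair* if the two measures have smooth positive densities $p,q$ on smooth uniformly convex bodies $\mathcal X,\mathcal Y$. We use two facts about such pairs, both only qualitatively.

- The optimal map $T=\nabla\varphi$ is a smooth diffeomorphism of $\mathcal X$ onto $\mathcal Y$, and $\nabla^2\varphi$ is positive definite [Caf96, Urb97]. Its inverse is $\nabla\psi$, where $\psi=\varphi^*$.
- If $q_0,q_1$ are smooth positive densities on $\mathcal Y$, the mean-zero potential $\varphi_\lambda$ from $P$ to $(1-\lambda)q_0+\lambda q_1$ is a $C^1$ function of $\lambda$ with values in $C^2(\mathcal X)$ [GS24]. See also [LM26, Section 3].

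A *frame* is a triple $(\mathcal X,\mu,\phi)$ with the following properties. The set $\mathcal X$ is a smooth convex body with $B(0;r/2)\subset\mathcal X\subset B(0;R)$. The probability density $\mu\asymp1$ is smooth on $\mathcal X$. The function $\phi$ is smooth, with positive definite Hessian and $|\nabla\phi|\le2R$. Define
$$\Gamma(g,g')=\langle\nabla g,(\nabla^2\phi)^{-1}\nabla g'\rangle,\quad \mathcal E_\mu(g,g')=\int\Gamma(g,g')\,d\mu,\quad L_\mu g=\mu^{-1}\operatorname{div}\big(\mu(\nabla^2\phi)^{-1}\nabla g\big).$$
We write $\Gamma(g)$ and $\mathcal E_\mu(g)$ when $g=g'$. With $\nu$ the outer normal, the *Neumann condition* is $\langle(\nabla^2\phi)^{-1}\nabla g,\nu\rangle=0$. Under it, $\mathcal E_\mu(g,g')=-\int g'L_\mu g\,d\mu$.

A smooth pair is *admissible* if $B(0;r/2)\subset\mathcal X\subset B(0;R)=\mathcal Y$ and
$$p\asymp1,\qquad\|p\|_{C^2}\lesssim1,\qquad q\lesssim1,\qquad|\nabla q|^2\lesssim q.$$
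It has a *primal frame* $(\mathcal X,P,\varphi)$ and a *dual frame* $(\mathcal Y,\mathrm{Unif}(\mathcal Y),\psi)$. The symbols $\mathcal E$ and $L$ refer to the primal frame.

### 2.2 Sections

Given a frame, extend $\phi$ to a Lipschitz convex function on $\mathbb R^d$ by
$$\Phi(x)=\max_{z\in\mathcal X}\{\phi(z)+\langle\nabla\phi(z),x-z\rangle\}+\operatorname{dist}(x,\mathcal X).$$
Define the duality gap, the sections, and their diameters:
$$G(x,y)=\Phi(x)+\Phi^*(y)-\langle x,y\rangle,\qquad S_\varepsilon(x)=\{y:G(x,y)\le\varepsilon\},\qquad D_\varepsilon(x)=\operatorname{diam}S_\varepsilon(x).$$
For $x,z\in\mathcal X$ we have $G(z,\nabla\phi(x))=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$.

For an admissible pair, let $D_\varepsilon$ and $D^*_\varepsilon$ be the diameters in the primal and dual frames, and put
$$W=\sum_{\varepsilon\in[1/n,1]\text{ dyadic}}\frac{D_\varepsilon^2+(D^*_\varepsilon\circ T)^2}{\varepsilon}.$$
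This function replaces the Lipschitz constants of $T$ and $T^{-1}$ in our arguments. It is large near a jump, but Lemma A.2(a) gives $\int W\,dP\lesssim\log n$.

### 2.3 Related work

Plug-in estimators are analyzed under regularity of the map in [DGS21, MBNW24]. Statistical uses of the linearized equation, also under regularity, include [MBNW23, GMS26]. The operator $L$ is studied in [Kol14], and its analysis on sections goes back to [CG97], under conditions on the Monge–Ampère measure that are unavailable here. Letrouit and Manole [LM26] prove a coercivity estimate for $L$ that is uniform in the target when the source is log-concave.

We borrow three further ideas. The Brascamp–Lieb inequality serves as a Poincaré inequality for $\mathcal E$, as in [DM23]. Our coverings are versions of Macbeath-region coverings, with a volume-sensitive count in the spirit of [AAFM22]. The contact-set argument of Appendix C adapts Cabré's proof of the isoperimetric inequality [Cab08].

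## 3 Statistical performance of the kernel plug-in estimator

Fix a known convex body $\Omega$ with $B(0;r)\subset\Omega\subset B(0;R)$. We make two assumptions.

**(A)** $P$ is supported on $\Omega$, with a density satisfying $p\ge p_{\min}>0$ and $\|p\|_{C^s(\Omega)}\le M$.

**(B)** $Q$ has a density $q$ that vanishes outside $B(0;R)$ and satisfies $\|q\|_{C^s(\mathbb R^d)}\le M$.

Let $\theta\ge0$ be a nonzero smooth bump supported in $B(0;r)$. Let $(\pi_j)$ be an $L^2(\theta)$-orthonormal basis of the polynomials of degree less than $s$. Set
$$k(x,z)=\theta(z)\sum_j\pi_j(x)\pi_j(z),\qquad K_h(x,x')=h^{-d}k\Big(x,\frac{x'-(1-h)x}{h}\Big).$$
The kernel $K_h$ reproduces these polynomials. For $|x|\le R$, it vanishes unless $|x-x'|\le2Rh$, and its derivatives of order $j$ are $O(h^{-d-j})$. For $x\in\Omega$, the function $K_h(x,\cdot)$ is supported in $\Omega$, by convexity. Hence
$$\tilde p=\frac1n\sum_iK_h(\cdot,X_i)\ \text{ on }\Omega,\qquad\tilde q=\frac1n\sum_iK_h(\cdot,Y_i)\ \text{ on }B(0;R)$$
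have bias $O(h^s)$ uniformly.

Let $\hat P,\hat Q$ be the normalized positive parts of $\tilde p,\tilde q$, using the uniform law if a positive part vanishes. Our estimator $\hat T$ is the optimal map from $\hat P$ to $\hat Q$, taken as the gradient of an $R$-Lipschitz convex function on $\mathbb R^d$.

**Theorem 3.1.** *Let $d\ge2$ and $s\ge3$, and assume (A) and (B). Take $h=(n^{-1}\log^2n)^{1/(2s+(d-3)_+)}$. Then, for $n$ large enough,*
$$\mathbb E\|\hat T-T_0\|^2_{L^2(P)}\lessapprox n^{-s/(2s+(d-3)_+)}.$$

*Remark 3.2.* The constants do not depend on the number of components of the support of $Q$, on their masses or separation, or on the singular set of $T_0$.

*Remark 3.3.* If $P$ is known, one can take $\hat P=P$. The same proof then applies with $f_P=0$, and uses only the $C^2$ norm of $p$.

The proof has three ingredients. The first lets us discard errors that are small in total variation.

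**Proposition 3.4.** *Let $\mu\asymp1$ be a smooth probability density on a smooth uniformly convex body $\mathcal X$ with $B(0;r/2)\subset\mathcal X\subset B(0;R)$. Let $T,T'$ be gradients of convex functions, bounded by $R$, and put $\delta=\|T_\sharp\mu-T'_\sharp\mu\|_{\rm TV}$. Then*
$$\|T-T'\|_{L^1(\mu)}\lesssim\delta\log(4/\delta).$$

On its own, this would give the exponent $s/(2s+d)$. To do better we exploit cancellation in the noise, through a linearization.

Let $(P,Q)$ be admissible, and let $f_P,f_Q$ be smooth functions on $\mathcal X,\mathcal Y$. Put $f=f_Q\circ T-f_P$, and let $w$ be the mean-zero Neumann solution of
$$Lw=f-\int f\,dP.\tag{1}$$

**Proposition 3.5.** *Suppose that $\|f_P\|_\infty,\|f_Q\|_\infty\le1/16$. Let $P'$ and $Q'$ be the probability measures proportional to $(1+f_P)P$ and $(1+f_Q)Q$, and let*
$$\rho=\|f_P\|^2_{L^2(P)}+\|f_Q\|^2_{L^2(Q)}+\int(|w|+n^{-1})W\,dP.$$
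*There is a gradient $\tilde T$ of a convex function, with values in $\mathcal Y$, such that*
$$\|\tilde T-T\|^2_{L^2(P)}\lesssim\rho,\qquad\|\tilde T_\sharp P'-Q'\|_{\rm TV}\lesssim\rho+\|\nabla f_P\|_\infty\,\mathcal E(w)^{1/2}.$$

The last ingredient bounds $w$ when $f$ is noise with correlation length $h$. For a Borel subset $H$ of a frame, let
$$\pi(H)=h^{-d}\Big(\sup_z|H\cap B(z;h)|+\sup_z|\nabla\phi(H)\cap B(z;h)|\Big).$$
Note that $\pi(H)\lesssim1$.

**Proposition 3.6.** *Let $h$ be as in Theorem 3.1. Suppose that $f$ is a random smooth function such that, for every Borel set $H$ and every $g$ vanishing outside $H$,*
$$\mathbb E\langle f,g\rangle_{P}^2\lesssim\frac{\pi(H)}n\|g\|^2_{L^2(P)},\qquad\mathbb E\|f\|^2_{L^2(P)}\lesssim\frac1{nh^d}.\tag{2}$$
*Then the solution of (1) satisfies*
$$\mathbb E\,\mathcal E(w)\lessapprox\frac{h^{2-d}}n,\qquad\mathbb E\int|w|W\,dP\lessapprox\big(nh^{(d-3)_+}\big)^{-1/2}.$$

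These propositions are proved in Appendices B, C and D.

### Proof of Theorem 3.1

Since $s\ge3$, the choice of $h$ gives
$$nh^{d+3}\ge\log^2n,\qquad(nh^d)^{-1}\le h^s,\qquad\big(nh^{(d-3)_+}\big)^{-1/2}\le h^s.\tag{3}$$

*Step 1: a smooth reference pair.* Choose a smooth uniformly convex body $\mathcal X\subset\operatorname{int}\Omega$ containing $B(0;r/2)$, with $|\Omega\setminus\mathcal X|\le1/n$. Let $p^\circ$ be a mollification of $p$, normalized on $\mathcal X$. Let $q^\circ$ be a mollification of $q+1/n$, normalized on $\mathcal Y=B(0;R)$.

If the mollifier is narrow enough, these densities are within $O(1/n)$ of $p$ and $q$, uniformly on $\mathcal X$ and $\mathcal Y$, and $q\le2q^\circ$. A nonnegative function $g$ on $\mathbb R^d$ satisfies Glaeser's inequality $|\nabla g|^2\le2\|\nabla^2g\|_\infty g$. So $(P^\circ,Q^\circ)$ is admissible. By Proposition 3.4, its optimal map $T$ satisfies
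$$\|T-T_0\|_{L^1(P^\circ)}\lessapprox1/n.\tag{4}$$

*Step 2: the set where $q$ nearly vanishes.* Put
$$\bar q(y)=\sup_{B(y;2Rh)}q,\qquad\alpha=\|\nabla^2q\|_{\rm op}+h,\qquad Z=\{y\in\mathcal Y:q(y)\le h^2\alpha(y)\}.$$
The Hessian of $q$ is Lipschitz. Expanding $q(y+z)+q(y-z)$ and using $q\ge0$ gives $\bar q\le2q+Ch^2\alpha$. Therefore
$$\bar q+h^3\lesssim q^\circ\quad\text{on }\mathcal Y\setminus Z.\tag{5}$$

We claim that $\int_Z\sqrt{\bar q}\lesssim h^{3/2}$. For $b=2^jh$ with $j\ge1$, let $Z_b=Z\cap\{b\le\alpha<2b\}$, which is empty unless $b\lesssim1$. Cover $\mathcal Y$ by $O(b^{-d})$ cubes of side $cb$. If a cube meets $Z_b$, there is a unit vector $e$ such that $|\partial_e^2q|\ge b/4$ throughout that cube. On each segment of the cube parallel to $e$, the set $\{|q|\le2h^2b\}$ then has length $O(h)$. Thus $|Z_b|\lesssim h/b$, and
$$\int_Z\sqrt{\bar q}\lesssim h\int_Z\sqrt\alpha\lesssim h\Big(\sqrt h+\sum_b\frac h{\sqrt b}\Big)\lesssim h^{3/2}.$$
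Since $Z$ is closed, we can choose a smooth $\chi:\mathcal Y\to[0,1]$ that vanishes on $Z$ and satisfies $\int(1-\chi)\sqrt{\bar q}\lesssim h^{3/2}$.

*Step 3: the noise.* Let $\xi_P=\tilde p-\mathbb E\tilde p$ and $\xi_Q=\tilde q-\mathbb E\tilde q$, and set
$$f_P=\xi_P/p^\circ,\qquad f_Q=\chi\,\xi_Q/q^\circ.$$
We have $\mathbb E\xi_P^2\lesssim1/(nh^d)$ and $\mathbb E\xi_Q^2\lesssim\bar q/(nh^d)$. By (3), (5) and Step 2,
$$\mathbb E\|f_P\|_{L^2(P^\circ)}^2+\mathbb E\|f_Q\|_{L^2(Q^\circ)}^2\lesssim\frac1{nh^d},\qquad\mathbb E\|(1-\chi)\xi_Q\|_{L^1}\lesssim\Big(\frac{h^{3-d}}n\Big)^{1/2}\le h^s.\tag{6}$$

If $u$ vanishes outside $T(H)$, then Cauchy–Schwarz and (5) give
$$\mathbb E\Big(\int f_Qu\,dQ^\circ\Big)^2\le\frac1n\mathbb E\Big(\int\chi(y)u(y)K_h(y,Y_1)\,dy\Big)^2\lesssim\frac{\pi(H)}n\int\chi^2u^2\bar q\lesssim\frac{\pi(H)}n\|u\|^2_{L^2(Q^\circ)}.$$
The same computation applies to $f_P$. So (2) holds for the pair $(P^\circ,Q^\circ)$.

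Next apply Bernstein's inequality to $\xi_P$ and $\nabla\xi_P$ on $\mathcal X$, and to $\xi_Q/q^\circ$ on $\mathcal Y\setminus Z$. These functions have Lipschitz constants polynomial in $n$, so a union bound over a net makes the bounds uniform. By (3) and (5), on an event $\mathcal A$ of probability at least $1-1/n$,
$$\|f_P\|_\infty+\|f_Q\|_\infty\lesssim\Big(\frac{\log n}{nh^{d+3}}\Big)^{1/2}\le\frac1{\sqrt{\log n}},\qquad\|\nabla f_P\|_\infty\lesssim\frac1h\Big(\frac{\log n}{nh^d}\Big)^{1/2}.$$

*Step 4: conclusion.* On $\mathcal A$, apply Proposition 3.5 to $(P^\circ,Q^\circ)$. Proposition 3.6, (3) and (6) give $\mathbb E\rho\lessapprox h^s$, and also
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\nabla f_P\|_\infty\mathcal E(w)^{1/2}\big]\lessapprox(nh^d)^{-1}\le h^s.$$
Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\big(\|\tilde T-T\|^2_{L^2(P^\circ)}+\|\tilde T_\sharp P'-Q'\|_{\rm TV}\big)\Big]\lessapprox h^s.\tag{7}$$

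The function
$$\tilde q-(1+f_Q)q^\circ=(\mathbb E\tilde q-q^\circ)+(1-\chi)\xi_Q$$
has expected $L^1$ norm $O(h^s)$. So does $\tilde p-(1+f_P)p^\circ\mathbf 1_{\mathcal X}$. On $\mathcal A$, taking positive parts and normalizing costs only a constant factor. Since
$$\|\hat T_\sharp P'-\tilde T_\sharp P'\|_{\rm TV}\le\|P'-\hat P\|_{\rm TV}+\|\hat Q-Q'\|_{\rm TV}+\|Q'-\tilde T_\sharp P'\|_{\rm TV},$$
Proposition 3.4 with $\mu=P'$ yields $\mathbb E[\mathbf 1_{\mathcal A}\|\hat T-\tilde T\|_{L^1(P')}]\lessapprox h^s$. Here we used $\delta\log(4/\delta)\lesssim(\delta+1/n)\log n$.

All the maps are bounded by $R$, so squared $L^2$ distances are controlled by $L^1$ distances. The measures $P,P^\circ,P'$ are comparable on $\mathcal X$, while $\Omega\setminus\mathcal X$ and $\mathcal A^c$ contribute $O(1/n)$. Combining the last bound with (4) and (7) proves the theorem. ∎

## 4 Rate optimality

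**Theorem 4.1.** *Let $d\ge2$ and $s\ge2$, and let $P$ be uniform on $[-1,1]^d$. If $R$ and $M$ are large enough in terms of $d$ and $s$, then*
$$\inf_{\hat T}\ \sup_{Q\text{ satisfying (B)}}\mathbb E\|\hat T-T_0\|^2_{L^2(P)}\gtrsim n^{-s/(2s+(d-3)_+)}.$$

*Proof.* The bound $n^{-1/2}$ follows by smoothing the two-point example of [PDN23]. Take smooth product measures whose first factor consists of two fixed separated bumps, with weights $\frac12\pm\delta$ and $\frac12\mp\delta$. The two optimal maps differ by at least a constant on a slab of mass $2\delta$. The $\chi^2$ divergence is $O(\delta^2)$, so Le Cam's lemma applies with $\delta=cn^{-1/2}$.

It remains to prove the bound $\eta:=h^s$, where now $h=n^{-1/(2s+d-3)}$. We may take $n$ large. Note that $\eta\le h^2$. Write $y=(y_1,y')$.

*The base potential.* Let $\psi_0(y)=\alpha(y_1)+\sum_{k\ge2}\beta(y_k)$, with $\alpha,\beta$ even. We take $\alpha''$ and $\beta''$ smooth, nonnegative, positive exactly on $(-4,4)$, of integral $2$, and bounded in $C^s$ uniformly in $n$. We also require
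$$\beta''=1\ \text{ on }[-\tfrac12,\tfrac12],\qquad\alpha''=\eta+h^2\gamma\ \text{ on }[-3,3].$$
Here $\gamma$ is a fixed smooth even function with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$.

*The perturbations.* Fix a smooth $b$ supported in $(-3,3)$, with $b(y_1)=y_1$ on $[-2,2]$. Fix a smooth $g$ supported in $(-\frac12,\frac12)^{d-1}$ and equal to $1$ on $[-\frac14,\frac14]^{d-1}$. Let $z_1,\dots,z_J$ be the centers of $J\asymp h^{1-d}$ disjoint cubes of side $h$ in $[-\frac12,\frac12]^{d-1}$. For $\sigma\in\{\pm1\}^J$ and a small constant $c_0\le1/2$, put
$$\psi_\sigma(y)=\psi_0(y)+c_0\eta\,b(y_1)\sum_j\sigma_j\,g\Big(\frac{y'-z_j}h\Big),\qquad q_\sigma=2^{-d}\det\nabla^2\psi_\sigma.$$

The $j$th perturbation is supported in the tube formed by $[-3,3]$ and the $j$th cube. There $\nabla^2\psi_0=\operatorname{diag}(\alpha'',I)$. The perturbation changes the $(1,1)$ entry by $O(c_0\eta|b''|)$, the mixed entries by $O(c_0\eta/h)$, and the other entries by $O(c_0\eta/h^2)$.

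In the tube $\alpha''\ge\eta$, and $\alpha''\ge h^2$ wherever $b''\ne0$. Conjugating by $(\nabla^2\psi_0)^{-1/2}$ therefore shows that $\nabla^2\psi_\sigma$ is positive definite there for small $c_0$. So $\nabla\psi_\sigma$, which agrees with $\nabla\psi_0$ outside a compact subset of $(-4,4)^d$, is a diffeomorphism of this cube onto $(-1,1)^d$. Thus $q_\sigma$ is a probability density, and its optimal map is $T_\sigma=(\nabla\psi_\sigma)^{-1}$.

Let $q_0=2^{-d}\det\nabla^2\psi_0$. Expanding the determinant gives
$$|q_\sigma-q_0|\lesssim c_0\eta h^{-2}q_0.$$
The expansion also shows that, in each tube, $(q_\sigma-q_0)/\eta$ is a compactly supported function of $(y_1,(y'-z_j)/h)$ whose derivatives are bounded uniformly in $n$. Hence $\|q_\sigma\|_{C^s}\lesssim1+\eta h^{-s}\lesssim1$, and (B) holds.

*Testing.* Each tube has mass $O(h^{d+1})$. If $\sigma,\sigma'$ differ in one coordinate, then
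$$\chi^2(q_\sigma\|q_{\sigma'})\lesssim c_0^2\eta^2h^{-4}h^{d+1}=c_0^2/n.$$
On the box $[-\eta/2,\eta/2]\times(z_j+h[-\frac14,\frac14]^{d-1})$, inverting the gradient gives
$$T_\sigma(x)=(x_1/\eta-c_0\sigma_j,\ x').$$
These boxes are disjoint and each has mass of order $\eta h^{d-1}$. Assouad's lemma [Tsy09, Chapter 2] gives a risk of order at least $J\eta h^{d-1}\asymp\eta$. ∎

## 5 Conclusion

Under (A) and (B) with $s\ge3$, smoothness of the densities mitigates the curse of dimensionality even when the map is discontinuous. Several questions remain. For $2\le s<3$ we have only the lower bound. We have not optimized the logarithmic factors, and the bandwidth depends on $s$. We also do not know whether an entropic estimator, such as the one in [PDN23], can be debiased to attain this rate.

## A Estimates in a frame

Fix a frame $(\mathcal X,\mu,\phi)$. Unmarked norms are those of $L^2(\mu)$, and test functions are Lipschitz. We often use the inequality $|\nabla g|^2\le\Delta\phi\,\Gamma(g)$.

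**Lemma A.1.**

*(a) If $\phi$ is within $\varepsilon$ of an affine function on a convex set $V\subset\mathcal X$, then $\inf_{c}\int_V(g-c)^2d\mu\lesssim\varepsilon\int_V\Gamma(g)\,d\mu$. In particular, $\operatorname{Var}_\mu(g)\lesssim\mathcal E_\mu(g)$.*

*(b) For a smooth vector field $F$, $\ |\int_{\mathcal X}u\operatorname{div}F|\lesssim\|F\|_\infty\|u\|_{W^{1,1}}$.*

*(c) $\int g^2\Delta\phi\,d\mu\lesssim\|g^2\|_{W^{1,1}}\lesssim\|g\|^2+\mathcal E_\mu(g)$.*

*Proof.* The Brascamp–Lieb inequality [BL76] states that $\operatorname{Var}(g)\le\mathbb E\langle\nabla g,(\nabla^2U)^{-1}\nabla g\rangle$ under a density proportional to $e^{-U}$ on a convex set, when $\nabla^2U$ is positive definite. Apply it on $V$ with $U=(\phi-\text{affine})/\varepsilon$. Since $|U|\le1$, this gives (a).

We have $\langle x,\nu\rangle\ge r/2$ on the boundary, so $\int_{\partial\mathcal X}|u|\lesssim\int\operatorname{div}(|u|x)\lesssim\|u\|_{W^{1,1}}$. Integration by parts gives (b).

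The first bound in (c) is (b) with $F=\nabla\phi$. The second follows by absorption from
$$\int|g||\nabla g|\,d\mu\le\Big(\int g^2\Delta\phi\,d\mu\Big)^{1/2}\mathcal E_\mu(g)^{1/2}.\qquad∎$$

The sections lie in a fixed ball. Convexity of $G(x,\cdot)$ gives
$$S_{k\varepsilon}(x)-y_0\subset k\,(S_\varepsilon(x)-y_0)\qquad(k\ge1,\ y_0\in\partial\Phi(x)).\tag{8}$$
Let $x\in\mathcal X$ and $|e|\le\min\{1,\varepsilon/(2R)\}$. Then $\langle e,z-x\rangle\le\operatorname{dist}(z,\mathcal X)+\varepsilon$ for all $z$, so $\nabla\phi(x)+e\in S_\varepsilon(x)$. Consequently, on $\mathcal X$,
$$\varepsilon\lesssim D_\varepsilon\lesssim1,\qquad D_t\le(t/\varepsilon)D_\varepsilon\qquad(\varepsilon\le t\le1).\tag{9}$$

**Lemma A.2.** *Let $0<\varepsilon\le1$.*

*(a) $\int g^2D_\varepsilon^2\,d\mu\lesssim\varepsilon\|g^2\|_{W^{1,1}}$.*

*(b) There is a finite partition $\mathcal H_\varepsilon$ of $\mathcal X$ whose conditional expectation $\Pi_\varepsilon$ satisfies $\|g-\Pi_\varepsilon g\|^2\lesssim\varepsilon\,\mathcal E_\mu(g)$.*

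*(c) If $\mathcal H$ is $\mathcal H_\varepsilon$, or its common refinement with $\mathcal H_{\varepsilon/2}$, then*
$$\#\mathcal H\lesssim\varepsilon^{-d/2},\qquad\sum_{H\in\mathcal H}\sup_HD_\varepsilon\lesssim\varepsilon^{(1-d)/2},\qquad\sum_{H\in\mathcal H}\pi(H)\sup_HD_\varepsilon\lesssim h^{-d}(h+\sqrt\varepsilon).$$

*Proof.* Define
$$|\xi|_x=\varepsilon^{-1}\max_{y,y'\in S_\varepsilon(x)}\langle\xi,y-y'\rangle,\qquad U(x)=\{\xi:|\xi|_x\le1/4\}.$$
For $x\in\mathcal X$ we have $B(0;c\varepsilon)\subset U(x)\subset B(0;C)$. By (8), for $y_0\in\partial\Phi(x)$,
$$|\langle\xi,y-y_0\rangle|\le|\xi|_x\max\{\varepsilon,G(x,y)\}.\tag{10}$$

*An entropic potential.* Let
$$\Phi_\varepsilon(x)=\varepsilon\log\int e^{(\langle x,y\rangle-\Phi^*(y))/\varepsilon}dy.$$
Its gradient is bounded and injective. The matrix $\varepsilon\nabla^2\Phi_\varepsilon(x)$ is the covariance of the law proportional to $e^{-G(x,y)/\varepsilon}dy$.

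By (8), $|S_{k\varepsilon}(x)|\le k^d|S_\varepsilon(x)|$. So $G/\varepsilon$ has bounded second moment under this law, and the law dominates $c\,\mathrm{Unif}(S_\varepsilon(x))$. The variance of a linear functional on a convex body is comparable to its squared width. Together with (10), this gives
$$\langle\xi,\nabla^2\Phi_\varepsilon(x)\xi\rangle\asymp\varepsilon|\xi|_x^2\qquad(x\in\mathcal X).\tag{11}$$
In particular $\Delta\Phi_\varepsilon\asymp D_\varepsilon^2/\varepsilon$, and Lemma A.1(b) proves (a). Also $\det\nabla^2\Phi_\varepsilon\asymp\varepsilon^d|U(x)|^{-2}$, so the change of variables formula gives
$$\int_{\mathcal X}|U(x)|^{-2}dx\lesssim\varepsilon^{-d}.\tag{12}$$

*Slow variation.* Let $\xi\in U(x)$ and $x'=x+\xi$. Then
$$G(x',y)=G(x,y)-\langle\xi,y-y_0\rangle+G(x',y_0).$$
Taking $y\in\partial\Phi(x')$ and using (10) proves the first assertion below. The second then follows from the same identity:
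$$G(x',y_0)\le\varepsilon|\xi|_x,\qquad S_{\varepsilon/2}(x)\subset S_\varepsilon(x')\subset S_{2\varepsilon}(x).\tag{13}$$
Thus $|\cdot|_x$ and $D_\varepsilon(x)$ change by at most a factor $2$ between $x$ and $x'$.

*The covering.* Choose a maximal family of points $x_i\in\mathcal X$ such that the sets $x_i+U(x_i)/8$ are disjoint. Put
$$U_i=U(x_i),\qquad D_i=D_\varepsilon(x_i),\qquad V_i=\mathcal X\cap(x_i+U_i).$$
By maximality and slow variation, the $V_i$ cover $\mathcal X$. Comparing volumes of the disjoint sets shows that the $V_i$ have bounded overlap. Using also (8), the same comparison shows that each $V_i$ meets $O(1)$ sets of the covering at scale $\varepsilon/2$.

We claim that $|V_i|\gtrsim|U_i|$. For $0<\tau\le1$, (13) shows that $x_i+\tau U_i$ lies within distance $\tau\varepsilon$ of $\mathcal X$, because $\operatorname{dist}(\cdot,\mathcal X)\le G(\cdot,\nabla\phi(x_i))$. Dividing this set by $1+2\tau\varepsilon/r$ puts it inside $\mathcal X$ and moves each point by $O(\tau\varepsilon)$. For a small constant $\tau$ the result lies in $V_i$, which proves the claim.

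Let $\mathcal H_\varepsilon$ consist of the sets $V_i\setminus\bigcup_{j<i}V_j$, ignoring null sets. By (13), $\phi$ is within $\varepsilon$ of an affine function on $V_i$. Lemma A.1(a) and bounded overlap give (b).

*Counting.* Bounded overlap, (12) and (a) yield
$$\sum_i|U_i|\lesssim1,\qquad\sum_i|U_i|^{-1}\lesssim\varepsilon^{-d},\qquad\sum_iD_i^2|U_i|\lesssim\varepsilon.$$
By Cauchy–Schwarz, there are $O(\varepsilon^{-d/2})$ indices, and
$$\sum_iD_i\lesssim\varepsilon^{(1-d)/2},\qquad\sum_iD_i|U_i|\lesssim\sqrt\varepsilon.$$

Finally, $\nabla\phi(V_i)\subset S_{2\varepsilon}(x_i)$. By (11), this section lies in an ellipsoid of volume $O(\varepsilon^d/|U_i|)$ whose longest axis is $\gtrsim D_i$. A ball of radius $h$ lies in a slab of width $2h$ orthogonal to that axis, so it contains at most a fraction $O(h/D_i)$ of the ellipsoid. Hence
$$\sum_iD_i\,\pi(V_i)\lesssim h^{-d}\sum_i\big(D_i|U_i|+h\varepsilon^d|U_i|^{-1}\big)\lesssim h^{-d}(\sqrt\varepsilon+h).$$
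Each cell of $\mathcal H$ can be assigned to a $V_i$ containing it, with $O(1)$ cells per index. This proves (c). ∎

The next lemma constructs a weight that is no larger than the diameter of the sections and is almost a supersolution for $L_\mu$. It lets us localize energy estimates without any ellipticity bound.

**Lemma A.3.** *Assume also that $|\nabla\mu|\lesssim1$. There is a constant $\Lambda\ge1$ with the following property. For $0<t\le1/8$ and $\ell=\log(1/t)$, there is a Lipschitz function $\omega$ with $t\lesssim\omega\lesssim D_t$ such that*
$$N_t(g):=\int\Big(\omega\Gamma(g)+g^2\,\frac{\Delta\phi+\Gamma(\omega)}\omega+\frac{\omega g^2}t\Big)d\mu\ \lesssim\ \ell\Big(\mathcal E_\mu(g,\omega g)+\frac\Lambda t\int\omega g^2d\mu\Big).$$
*Moreover,*
$$\|g^2\|_{W^{1,1}}+\mathcal E_\mu(\sqrt\omega\,g)+\mathcal E_\mu(\omega g)\lesssim N_t(g).\tag{14}$$

*Proof.* Let $\zeta(y)=(t^2+|y|^2)^{(1+1/\ell)/2}$. Since $t^{1/\ell}=e^{-1}$, on $B(0;4R)$ we have
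$$\zeta\lesssim t+|y|,\qquad|\nabla\zeta|\lesssim1,\qquad\nabla^2\zeta\succeq\frac{c\,I}{\ell(t+|y|)}.$$
For $z\in\mathcal X$, put $D=D_t(z)$, $\ b(x)=G(z,\nabla\phi(x))$ and $e(x)=\nabla\phi(x)-\nabla\phi(z)$. Define
$$\beta_z=D(1+b/t)+c_1\langle z,e\rangle-c_2\zeta(e),$$
where $c_1$ is small and $c_2$ is much smaller. By (8) and (9), $t+|e|\lesssim D(1+b/t)$. So $\beta_z\asymp D(1+b/t)$.

A direct computation gives
$$(\nabla^2\phi)^{-1}\nabla\beta_z=(D/t-c_1)(x-z)+c_1x-c_2\nabla\zeta(e).$$
On the boundary, $\langle x-z,\nu\rangle\ge0$ and $\langle x,\nu\rangle\ge r/2$. Since $D/t\gtrsim 1$, this field has nonnegative normal component. Its size is $O(D/t)$, and its divergence is $dD/t-c_2\operatorname{tr}(\nabla^2\zeta(e)\nabla^2\phi)$. Integration by parts shows that $\beta=\beta_z$ satisfies
$$\mathcal E_\mu(u,\beta)\ge\int u\Big(\frac{c\,\Delta\phi}{\ell\beta}-\frac{C\beta}t\Big)d\mu\qquad\text{for all }u\ge0.\tag{15}$$

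Inequality (15) is preserved under finite minima. For two functions $\beta_1,\beta_2$, test with $u\vartheta(\beta_2-\beta_1)$ and $u(1-\vartheta(\beta_2-\beta_1))$ respectively, and add. If $\vartheta$ is increasing, the term containing $\vartheta'$ is nonpositive and can be dropped. Then let $\vartheta$ tend to the unit step.

Take $\beta=\min_i\beta_{x_i}$ over the centers of the covering at scale $t$. On $V_i$ the function $b$ associated with $x_i$ is at most $2t$, by (13). So $t\lesssim\beta\lesssim D_t$.

Set $\omega=\beta^{1-1/\ell}$, which is comparable to $\beta$. The chain rule gives
$$\mathcal E_\mu(u,\omega)=(1-1/\ell)\Big(\mathcal E_\mu(u\beta^{-1/\ell},\beta)+\frac1\ell\int u\beta^{-1-1/\ell}\Gamma(\beta)\,d\mu\Big)\ge\int u\Big(c\,\frac{\Delta\phi+\Gamma(\omega)}{\ell\omega}-\frac{C\omega}t\Big)d\mu.$$
The main bound now follows from the identity
$$\mathcal E_\mu(g,\omega g)=\int\omega\Gamma(g)\,d\mu+\tfrac12\mathcal E_\mu(g^2,\omega).$$
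For (14), use $t\lesssim\omega\lesssim1$, the product rule, and $2|g||\nabla g|\le\omega\Gamma(g)+g^2\Delta\phi/\omega$. ∎

## B Proof of Proposition 3.4

Mollify both targets with the same kernel, and mix in the same small amount of the uniform law on $B(0;2R)$. This does not increase their total variation distance. The optimal maps converge in $\mu$-probability as the perturbation vanishes [Vil09, Corollary 5.23]. We may therefore assume that the targets have smooth positive densities $q_0,q_1$ on this ball, with $\|q_0-q_1\|_{L^1}\le\delta$.

Let $q_\lambda=(1-\lambda)q_0+\lambda q_1$, with potential $\varphi_\lambda$. Fix $\lambda\in(0,1)$ and work in the frame $(\mathcal X,\mu,\varphi_\lambda)$. Differentiating $\int u(\nabla\varphi_\lambda)\,d\mu=\int uq_\lambda$ shows that $w=\partial_\lambda\varphi_\lambda$ satisfies
$$\mathcal E_\mu(w,g)=\int gf\,d\mu,\qquad f=\frac{q_1-q_0}{q_\lambda}\circ\nabla\varphi_\lambda.$$
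Here $\|f\|_{L^1(\mu)}\le\delta$ and $\|f\|_\infty\le b:=1/(\lambda(1-\lambda))$. Subtract a median from $w$.

For $g_a=\min(w_+,a)$ we have $\mathcal E_\mu(g_a)=\int g_af\,d\mu\le a\delta$. This function vanishes on at least half the mass, so Lemma A.1 gives $\int g_a|\nabla g_a|\,d\mu\lesssim a\delta$. Thus
$$\int_{\{a/2<w\le a\}}|\nabla w|\,d\mu\lesssim\delta\qquad\text{for every }a>0.$$
For the lowest levels,
$$\int|\nabla g_\delta|\,d\mu\le\Big(\int\Delta\varphi_\lambda\,d\mu\Big)^{1/2}\mathcal E_\mu(g_\delta)^{1/2}\lesssim\delta.$$
For the highest levels, the Poincaré inequality gives $\mathcal E_\mu(w_+)\lesssim\|f\|^2\le b\delta$. Hence
$$\int_{\{w>b\}}|\nabla w|\,d\mu\le b^{-1}\int w_+|\nabla w_+|\,d\mu\lesssim\delta.$$
Sum over dyadic levels between $\delta$ and $b$, and repeat for $-w$. This gives $\|\partial_\lambda\nabla\varphi_\lambda\|_{L^1(\mu)}\lesssim\delta\log(2b/\delta)$. Integrating over $\lambda$ finishes the proof. ∎

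## C Proof of Proposition 3.5

Write $f_0=f-\int f\,dP$, so that $|f_0|\le1/4$. Let $u=w\circ T^{-1}$ and $v=(\nabla u)\circ T=(\nabla^2\varphi)^{-1}\nabla w$. Equation (1) reads
$$\operatorname{div}v+\langle\nabla\log p,v\rangle=f_0,\qquad\langle v,\nu\rangle=0\ \text{ on }\partial\mathcal X.$$
For $\lambda\in\{1,2\}$, define the convex function
$$\tilde\varphi_\lambda(z)=\max_{y\in\mathcal Y}\{\langle z,y\rangle-\psi(y)-\lambda u(y)\}.\tag{16}$$
We take $\tilde T=\nabla\tilde\varphi_1$. Let $\mathcal G_\lambda$ be the set of interior points $x$ such that $z=x+\lambda v(x)$ lies in $\mathcal X$ and $T(x)$ attains the maximum in (16). On this set $|v|\le2R$.

*Step 1: the contact sets.* Let $z\in\operatorname{int}\mathcal X$, and let $T(x)$ be a maximizer in (16). As a function of $x$, the objective has gradient $\nabla^2\varphi(x)(z-x-\lambda v(x))$.

If $x$ were on the boundary, this gradient would equal $\alpha\nu$ with $\alpha\ge0$. We would get
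$$\langle z-x,\nu\rangle=\alpha\langle(\nabla^2\varphi)^{-1}\nu,\nu\rangle\ge0,$$
which is impossible since $z$ is interior. So $x$ is interior, $z=x+\lambda v(x)$, and $x\in\mathcal G_\lambda$.

On $\mathcal G_\lambda$, the second-order condition shows that the matrix
$$I+\lambda\nabla v=\big((\nabla^2\psi+\lambda\nabla^2u)\circ T\big)\nabla^2\varphi$$
has nonnegative real eigenvalues. Its determinant is therefore at most $e^{\lambda\operatorname{div}v}$, and
$$J_\lambda:=\frac{p(x+\lambda v)}{p(x)}\det(I+\lambda\nabla v)\le e^{\lambda f_0+C|v|^2}\le1+\lambda f_0+C(f_0^2+|v|^2)\lesssim1.$$

Put $\sigma_\lambda=T^{-1}\circ\nabla\tilde\varphi_\lambda$. The area formula gives $(\sigma_\lambda)_\sharp P\le J_\lambda\mathbf 1_{\mathcal G_\lambda}P$. Both $(\sigma_\lambda)_\sharp P$ and $(1+\lambda f_0)P$ have mass one, and $1+\lambda f_0\ge1/2$. It follows that
$$P(\mathcal G_\lambda^c)+\|(\sigma_\lambda)_\sharp P-(1+\lambda f_0)P\|_{\rm TV}\lesssim\int_{\mathcal G_\lambda}(f_0^2+|v|^2)\,dP.\tag{17}$$

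*Step 2: displacements on $\mathcal G_2$.* Let $x\in\mathcal G_2$, $\ y=T(x)$ and $z=x+v(x)$. Maximality for $\lambda=2$ says that
$$2\langle v(x),y'-y\rangle\le G(x,y')+2(u(y')-u(y))\qquad(y'\in\mathcal Y).\tag{18}$$
Since $G(x,y')>0$ for $y'\ne y$, the point $y$ is the unique maximizer defining $\tilde\varphi_1(z)$. So $\mathcal G_2\subset\mathcal G_1$, and $x\mapsto z$ is injective on $\mathcal G_2$. On this set the eigenvalues of $I+\nabla v$ are at least $1/2$, so $J_1\asymp1$.

Now take $y'=T(z)$, and put
$$b=\langle z-x,y'-y\rangle=G(x,y')+G(z,y).$$
By (18), $b\le2(w(z)-w(x))$. Both $y$ and $y'$ belong to $S_b(x)\cap S_b(z)$. Likewise, $x$ and $z$ belong to the dual sections of height $b$ at $y$ and at $y'$. Hence
$$|y-y'|^2+|x-z|^2\lesssim(b+1/n)\min\{W(x),W(z)\}.$$
For $b\le1$ this follows by rounding $b$ up to a dyadic scale in $[1/n,1]$. For $b>1$ it holds because $W\gtrsim1$.

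With $\Theta=(|w|+1/n)W$, the right side is at most $C(\Theta(x)+\Theta(z))$. Integrate over $\mathcal G_2$, changing variables in the second term, to get
$$\int_{\mathcal G_2}\big(|T(x+v)-T(x)|^2+|v|^2\big)\,dP\lesssim\rho.\tag{19}$$
By (17), $P(\mathcal G_2^c)\lesssim\rho$. The integrand in (19) is bounded on $\mathcal G_1$, so (19) also holds with $\mathcal G_1$ in place of $\mathcal G_2$. Therefore
$$\|\tilde T-T\|^2_{L^2(P)}=\int|T(x)-T(x+v)|^2\,d(\sigma_1)_\sharp P\lesssim\rho,\qquad\|(\sigma_1)_\sharp P-(1+f_0)P\|_{\rm TV}\lesssim\rho.$$

*Step 3: perturbing the source.* The measure $(\sigma_1)_\sharp((1+f_P)P)$ has density $1+f_P(x+v(x))$ with respect to $(\sigma_1)_\sharp P$. Its total variation distance from $(1+f_P)(1+f_0)P$ is thus at most
$$C\rho+C\|\nabla f_P\|_\infty\int|v|\,dP.$$
By Cauchy–Schwarz and Lemma A.1(c) in the dual frame,
$$\int|v|\,dP\le\Big(\int\Delta\psi\,dQ\Big)^{1/2}\mathcal E(w)^{1/2}\lesssim\mathcal E(w)^{1/2}.$$
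Finally, the functions
$$\frac{(1+f_P)(1+f_0)}{1+\int f_P\,dP}\qquad\text{and}\qquad\frac{1+f_Q\circ T}{1+\int f_Q\,dQ}$$
both equal $1+f_Q\circ T-\int f_Q\,dQ$, up to quadratic terms of $L^1(P)$ norm $O(\rho)$. Pushing forward by $T$ completes the proof. ∎

## D Proof of Proposition 3.6

Let $(e_k)_{k\ge0}$ be an $L^2(P)$-orthonormal basis of Neumann eigenfunctions, with $-Le_k=\lambda_ke_k$ and $\lambda_0=0$. Put $f_k=\langle f,e_k\rangle_P$.

Lemma A.1(a) gives $\lambda_1\gtrsim1$. Lemma A.2 and the min-max principle give $\#\{k:\lambda_k\le\lambda\}\lesssim\lambda^{d/2}$ for $\lambda\ge1$. By (2),
$$\mathbb E\,\mathcal E(w)=\sum_{k\ge1}\frac{\mathbb Ef_k^2}{\lambda_k}\lesssim\frac1n\sum_{0<\lambda_k\le h^{-2}}\frac1{\lambda_k}+h^2\,\mathbb E\|f\|_{L^2(P)}^2\lessapprox\frac{h^{2-d}}n.$$
It remains to bound $\int|w|W\,dP$.

*Step 1: treating both frames together.* Identify functions and sets on $\mathcal X$ and $\mathcal Y$ through $T$. The two frames then have the same $\Gamma$ and the same $\pi$. In either frame, write $dP=a\,d\mu$. Thus $a=1$ in the primal frame, and $a=|\mathcal Y|q\lesssim1$ in the dual frame. As before, unmarked norms are those of $L^2(\mu)$. Choose $\Lambda$ so that Lemma A.3 holds in both frames.

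For smooth $g$ satisfying the Neumann condition of $L$,
$$\mathcal E_\mu(ag,\omega ag)=\langle-Lg,\omega ag\rangle_P+\int g\,\Gamma(a,\omega ag)\,d\mu.$$
Apply Cauchy–Schwarz and (14) to the last term. Lemma A.3 and absorption give
$$N_t(ag)\lesssim\ell\,\big|\langle(\Lambda/t-L)g,\omega ag\rangle_P\big|+\ell^2\mathcal R(g),\qquad\mathcal R(g):=\int g^2\Gamma(a)\,d\mu.\tag{20}$$

In the primal frame, $\mathcal R=0$. In the dual frame, $|\nabla q|^2\lesssim q$ implies $\Gamma(a)\lesssim a\,\Delta\varphi$, so
$$\mathcal R(g)\lesssim\int g^2\Delta\varphi\,dP\lesssim N_t^{\rm primal}(g).\tag{21}$$
We carry out Steps 3 and 4 first in the primal frame and then in the dual frame. In the second pass, (21) bounds each $\mathcal R$ term by the corresponding conclusion of the first pass.

*Step 2: a spectral decomposition.* Let $\kappa=\Lambda/h^2$ and $g_j=\kappa^{j-1}(\kappa-L)^{-j}f$. Summing a geometric series gives
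$$-w=\sum_{j=1}^dg_j+\sum_{k\ge0}m(\lambda_k)f_ke_k,\qquad m(\lambda)=\frac1\lambda\Big(\frac\kappa{\kappa+\lambda}\Big)^d,\quad m(0)=-\frac d\kappa.$$
Split the last sum as $\sum_tw_t$ over dyadic $t\le1/8$. The block $w_{1/8}$ contains the modes with $\lambda_k\le8$. Each other block $w_t$ contains those with $1/(2t)<\lambda_k\le1/t$. On the block indexed by $t$,
$$|m|\lesssim m_t:=t\min\{1,t/h^2\}^d.$$

*Step 3: the resolvent terms.* Take $t=h^2$ in Lemma A.3, and put $F=\sqrt\omega\,af$. Let $\varepsilon_j=2^{-j}h^2$, and choose $J$ with $\varepsilon_J\asymp h^3$. Let $\Pi'_\varepsilon$ be conditional expectation on the common refinement of $\mathcal H_\varepsilon$ and $\mathcal H_{\varepsilon/2}$.

Any test function can be written as
$$u=\Pi_{\varepsilon_0}u+\sum_{j<J}(\Pi_{\varepsilon_{j+1}}-\Pi_{\varepsilon_j})u+(u-\Pi_{\varepsilon_J}u).$$
Lemma A.2(b) then gives
$$\Big|\int Fu\,d\mu\Big|\lesssim\Xi\,\big(\mathcal E_\mu(u)+h^{-2}\|u\|^2\big)^{1/2},\qquad\Xi:=\sum_{j<J}\sqrt{\varepsilon_j}\,\|\Pi'_{\varepsilon_j}F\|+\sqrt{\varepsilon_J}\,\|F\|.\tag{22}$$

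For $\varepsilon\le h^2$, (9) gives $\varepsilon\omega\lesssim h^2D_\varepsilon$. Using (2), the bound $P(H)\lesssim\mu(H)$, and Lemma A.2(c), we obtain
$$\varepsilon\,\mathbb E\|\Pi'_\varepsilon F\|^2=\varepsilon\sum_H\frac{\mathbb E\langle f,\sqrt\omega\,\mathbf 1_H\rangle_P^2}{\mu(H)}\lesssim\frac{h^2}n\sum_H\pi(H)\sup_HD_\varepsilon\lesssim\frac{h^{3-d}}n.$$
The term $\varepsilon_J\mathbb E\|F\|^2$ obeys the same bound, by (2). So $\mathbb E\,\Xi^2\lessapprox h^{3-d}/n$.

Since $(\kappa-L)g_1=f$, combining (20) with (22) for $u=\sqrt\omega\,ag_1$ gives
$$N_{h^2}(ag_1)\lessapprox\Xi^2+\mathcal R(g_1).$$
For $j\ge2$ we have $(\kappa-L)g_j=\kappa g_{j-1}$, so (20) and Cauchy–Schwarz give
$$N_{h^2}(ag_j)\lessapprox N_{h^2}(ag_{j-1})+\mathcal R(g_j).$$
Hence, in both frames,
$$\mathbb E\,N_{h^2}(ag_j)\lessapprox h^{3-d}/n\qquad(1\le j\le d).\tag{23}$$

*Step 4: the spectral blocks.* Fix a dyadic $t\le1/8$, with its weight $\omega$ and $\ell=\log(1/t)$. For $\lambda_k\le1/t$, put $u_k=\sqrt\omega\,ae_k$. By (14) and (20),
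$$\mathcal E_\mu(u_k)\lesssim N_t(ae_k)\lesssim\frac\ell t\|u_k\|^2+\ell^2\mathcal R(e_k).\tag{24}$$
Apply Lemma A.2(b) with $\varepsilon=ct/\ell$, where $c$ is small enough to absorb the first term on the right. This gives
$$\|u_k\|^2\le2\|\Pi_\varepsilon u_k\|^2+Ct\ell\,\mathcal R(e_k).$$
Bessel's inequality in $L^2(P)$, (9) and Lemma A.2(c) yield
$$\sum_k\|\Pi_\varepsilon u_k\|^2=\sum_H\sum_k\frac{\langle\sqrt\omega\,\mathbf 1_H,e_k\rangle_P^2}{\mu(H)}\lesssim\sum_H\sup_H\omega\lesssim\ell\,\varepsilon^{(1-d)/2}.$$
Combining these bounds with (24), we obtain in both frames
$$\sum_{\lambda_k\le1/t}\big(\|u_k\|^2+tN_t(ae_k)\big)\lesssim\ell^Ct^{(1-d)/2}.\tag{25}$$

Apply (2), with $H=\mathcal X$, to the functions of the form $\sum_kc_ke_k(x)e_k$ that represent $w_t(x)$ and $(\Lambda/t-L)w_t(x)$. At every $x$,
$$\mathbb E\,w_t(x)^2+t^2\,\mathbb E\big[(\Lambda/t-L)w_t(x)\big]^2\lesssim\frac{m_t^2}n\sum_{\lambda_k\le1/t}e_k(x)^2.$$
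Insert this in (20), and use $\int\omega ae_k^2\,dP=\|u_k\|^2$ together with (25). In both frames,
$$\mathbb E\,N_t(aw_t)\lesssim\frac{\ell^C}n\,m_t^2\,t^{-(d+1)/2}.\tag{26}$$

*Step 5: summation.* In either frame, Cauchy–Schwarz, Lemma A.2(a) and (14) give, for all $\varepsilon\le1$ and $t\le1/8$,
$$\int|g|\frac{D_\varepsilon^2}\varepsilon\,dP=\int|ag|\frac{D_\varepsilon^2}\varepsilon\,d\mu\lesssim\|(ag)^2\|_{W^{1,1}}^{1/2}\lesssim N_t(ag)^{1/2}.$$
The function $W$ is a sum of $O(\log n)$ such weights. Apply this bound to each term of the decomposition in Step 2. By (23) and (26),
$$\mathbb E\int|w|W\,dP\lessapprox\frac1{\sqrt n}\Big(h^{(3-d)/2}+\sum_{t\le1/8\text{ dyadic}}\log^C(1/t)\,t^{(3-d)/4}\min\{1,t/h^2\}^d\Big)\lessapprox\frac{h^{-(d-3)_+/2}}{\sqrt n}.\qquad∎$$
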